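\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\aDV}{\hat\alpha_{DV}}
\newcommand{\aAD}{\hat\alpha_{AD}}

\title{Noise Contrastive Estimation beyond the Logistic Loss:\\
The Minimax Asymptotic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise contrastive estimation (NCE) fits an unnormalized model by comparing the data with a sample from an auxiliary distribution. Uehara, Matsuda and Komaki proved that the logistic loss has the smallest asymptotic variance in a class of NCE objective functions, and that estimating the auxiliary distribution reduces the variance further.

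We determine the local minimax asymptotic variance over all estimators that evaluate the model only at the sampled points. The sample space may be discrete, continuous or mixed, and it may grow with the sample size. First, we give an objective function that is summed over the distinct sampled values and is convex for exponential families. Then we show that a one-step adjustment of its minimizer attains the bound. At a point that is expected to be drawn $\tau$ times, the information lost relative to maximum likelihood is reduced by the factor $\tau/(e^{\tau}-1)$. The variance of logistic NCE and the Cram\'er--Rao bound correspond to the two limits $\tau\to0$ and $\tau\to\infty$.
\end{abstract}

\section{Introduction}

We consider the estimation of $\theta$ in a model $\exp(-h(x;\theta))/Z(\theta)$ whose normalizing constant $Z(\theta)$ is too costly to compute. Markov random fields, Boltzmann machines and log-linear language models are examples. NCE (Gutmann and Hyv\"arinen, 2012; Pihlaja et al., 2010) draws a second sample from a known auxiliary density and estimates $\theta$ and $Z(\theta)$ together. It evaluates the model only at the sampled points.

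Uehara, Matsuda and Komaki (2018), henceforth UMK, asked how small the asymptotic variance of NCE can be made. Their Theorem 3 shows that the logistic loss is optimal in a class of estimating equations that are sums over the draws. They also showed that plugging in an estimate of the auxiliary distribution reduces the variance. Their Theorem 4 shows that the plug-in estimator reaches the Cram\'er--Rao bound for $\theta$ when the auxiliary family is the model itself.

Related and later work compares NCE with Monte Carlo maximum likelihood (Riou-Durand and Chopin, 2018), optimizes the auxiliary distribution for the logistic loss (Chehab et al., 2023), gives finite-sample rates (Ryu et al., 2025), and characterizes when scoring rules such as NCE are Fisher efficient (Nagai and Yano, 2026). Logistic regression is also efficient when the base measure is regarded as completely unknown (Gill et al., 1988; Qin, 1998; Kong et al., 2003). Micaletto (2026) proves a finite-sample version of this, up to constants, for normalizing constants.

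In a discrete model, however, the base measure of a sampled point is known. What the estimator lacks is knowledge of the points that were not sampled. We show that this difference allows a smaller variance than that of logistic NCE, from the same samples and with no further evaluations of the model, and we find the smallest possible value. First, we give an objective function whose information is strictly larger than that of the logistic loss when repeated values are frequent. Second, we adjust its minimizer using known moments of the auxiliary distribution. The result is at least as good as the plug-in estimator for every objective function and every auxiliary family. Finally, we prove a matching local minimax lower bound, with the exact constant, over all estimators that use the same inputs.

Another approach replaces the auxiliary density by an estimate of the data density (Takenouchi and Kanamori, 2017; Uehara et al., 2020). It attains the Cram\'er--Rao bound on a fixed discrete space, where the sample eventually covers almost all of the probability, and for sufficiently smooth densities. Our results also cover spaces in which a positive fraction of the probability remains unseen. There, this approach can be inconsistent (Example~\ref{ex:two}).

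Several of our tools come from other fields. Conditioning on the event that a unit has been seen is standard in capture--recapture (Sanathanan, 1972; Huggins, 1989; Alho, 1990; van der Heijden et al., 2003). It leads to the weights of Horvitz and Thompson (1952), which Braams (2026) uses to estimate a single normalizing constant from one discrete sample. Our adjustment is a form of the regression estimator of survey sampling (S\"arndal et al., 1992). When there are no atoms, the efficient use of known moments is treated by Tan (2004) and Yuan et al.\ (2021). The contribution here is the two-sample estimator for general sample spaces, its limit theory for arbitrary atom sizes, and the matching lower bound.

Section 2 reviews NCE. Section 3 defines the estimators and gives their properties. Section 4 contains the lower bound and special cases. The proofs are in the appendix.

\section{Preliminary: Noise contrastive estimation}

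Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. For $\alpha=(c,\theta^\top)^\top\in\mathbb R^d$, put
\[
p(x;\alpha)=\exp(c-h(x;\theta)),\qquad
s(x;\alpha)=(1,-\nabla_{\theta^\top}h(x;\theta))^\top .
\]
The data $x_1,\dots,x_{m_1}$ are i.i.d.\ from the probability density $p(x;\alpha^*)$. Independently, $y_1,\dots,y_{m_2}$ are i.i.d.\ from the auxiliary density $n(x)$. Let $m=m_1+m_2$ and
\[
\lambda(x;\alpha)=m_1p(x;\alpha),\qquad \nu(x)=m_2n(x),\qquad
\rho=\frac{\lambda}{\lambda+\nu}.
\]
An omitted argument $\alpha$ means $\alpha^*$. We allow $h(x;\cdot)\equiv\infty$, with the convention $\nabla_\theta h=0$, and we discard the points where $\lambda+\nu=0$. The pooled distribution $Q$ has density $(\lambda+\nu)/m$, so that
\[
m_1\E_p[f]=m\E_Q[\rho f],\qquad m_2\E_n[f]=m\E_Q[(1-\rho)f].
\]
We write $\varpi$ for $m_1/m$ or its limit, $e_1$ for a first unit vector, $C^+$ for the Moore--Penrose inverse, and $\preceq$ for the positive semi-definite order. Asymptotic variances refer to $\sqrt m(\hat\alpha-\alpha^*)$.

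When the support of $n$ contains that of $p$, NCE solves
\begin{equation}\label{eq:nce}
\sum_{i=1}^{m_1}\phi(x_i;\alpha)-\sum_{i=1}^{m_2}\frac{\lambda(y_i;\alpha)}{\nu(y_i)}\phi(y_i;\alpha)=0 .
\end{equation}
Theorem 3 of UMK states that, over all $\phi=\psi s$ with a positive scalar function $\psi$, the smallest asymptotic variance is
\begin{equation}\label{eq:VNC}
V_{NC}=J_0^{-1}-\frac{e_1e_1^\top}{\varpi(1-\varpi)},\qquad
J_0=\E_Q[\rho(1-\rho)ss^\top].
\end{equation}
It is attained by the logistic loss $-\sum_i\log\rho(x_i;\alpha)-\sum_i\log(1-\rho(y_i;\alpha))$. For comparison, the maximum likelihood estimator (MLE), with $\hat c=-\log Z(\hat\theta)$, has asymptotic variance
\[
V_{ML}=\Phi^{-1}-\frac{e_1e_1^\top}{\varpi},\qquad \Phi=\E_Q[\rho ss^\top].
\]

The plug-in estimator of UMK embeds $n$ in a family $n(x;\beta)$, estimates $\beta$ by MLE from the $y_i$, and uses $n(x;\hat\beta)$ in \eqref{eq:nce}. To first order, it uses the fact that the score of this family has mean zero. We represent such knowledge by a function $t:\mathcal X\to\mathbb R^{d_t}$, with first coordinate one, for which $\E_n[t]$ is known. The plug-in estimator corresponds to $t=(1,\nabla_{\beta^\top}\log n)^\top$. The choice $t=1$ is always available.

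\section{Noise contrastive estimation with distinct values}

\subsection{Setting}

Let $\mathcal A=\{x:\mu(\{x\})>0\}$ be the set of atoms. By absorbing their masses into $h$ and $n$, we assume that each atom has mass one. Define
\[
\tau=(\lambda+\nu)1_{\mathcal A},\qquad
\kappa=\frac{\tau}{e^\tau-1},\qquad b=\frac{\tau}{1-e^{-\tau}},
\]
with $\kappa=b=1$ when $\tau=0$. These are functions of $x$ and $\alpha$. At $\alpha^*$, the number $\tau(x)$ is the expected number of draws equal to $x$.

\begin{definition}[Distinct-value estimator]
Let $D$ be the set of distinct values in the pooled sample. The estimator $\aDV$ minimizes
\begin{equation}\label{eq:L}
L(\alpha)=-\sum_{i=1}^{m_1}\log\lambda(x_i;\alpha)
+\sum_{z\in D}\log\frac{\lambda(z;\alpha)+\nu(z)}{\kappa(z;\alpha)} .
\end{equation}
\end{definition}

Without atoms, $L$ is the logistic loss up to a constant. On a discrete space it is
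\[
-\sum_{i=1}^{m_1}\log\{m_1p(x_i;\alpha)\}+\sum_{z\in D}\log\left\{e^{m_1p(z;\alpha)+m_2n(z)}-1\right\}.
\]
To motivate it, suppose that the sample sizes are Poisson. The numbers $X$ and $Y$ of data and auxiliary draws at an atom are then independent Poisson variables with means $\lambda$ and $\nu$. Logistic NCE conditions on the value of $X+Y$. The objective function \eqref{eq:L} conditions only on the event $X+Y\ge1$, and so it retains the information in the number of repetitions. Our theorems concern the actual design, in which $m_1$ and $m_2$ are fixed.

The results are expressed through the matrices
\begin{equation}\label{eq:JBC}
\begin{gathered}
J_m=\E_Q[\rho(1-\kappa\rho)ss^\top],\qquad
B_m=\E_Q[\kappa\rho(1-\rho)st^\top],\\
C_m=\E_Q[\kappa(1-\rho)^2tt^\top].
\end{gathered}
\end{equation}
We call $(\mathcal X,\mu,h,n,t,\alpha^*,m_1,m_2)$ a \emph{problem}. It is an \emph{exponential family problem} if $h$ is affine in $\theta$.

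\subsection{Consistency and asymptotic normality}

The first result holds for every sample size and dimension. We have not optimized its constants.

\begin{theorem}[Consistency]\label{thm:cons}
In an exponential family problem, $L$ is convex. Suppose that $m_1,m_2\ge2$ and that $J_m$ is non-singular, and let $R^2=\sup_{x:p(x)>0}s(x)^\top(mJ_m)^{-1}s(x)$. If $0<\delta<1$ and $R\sqrt{d/\delta}\le1/240$, then, with probability at least $1-\delta$, $L$ has a unique minimizer and
\[
(\aDV-\alpha^*)^\top(mJ_m)(\aDV-\alpha^*)\le6400\,d/\delta .
\]
\end{theorem}

On a discrete space, the weight of $s(x)s(x)^\top$ in $mJ_m$ is of order $\min(\lambda,\nu+\lambda^2)$. Its weight in the logistic information $mJ_0$ is of order $\min(\lambda,\nu)$. Thus repetitions within the data can substitute for overlap with the auxiliary distribution.

For the limit theory we consider a sequence of problems with $m\to\infty$. Everything except $d$ and $d_t$ may depend on $m$. We assume the following conditions.
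\begin{itemize}
\item[(A1)] $m_1/m\to\varpi\in(0,1)$.
\item[(A2)] There are constants $r_0,K_0>0$, independent of $m$, and functions $F\ge|t|$ with the following properties. On the ball $|\alpha-\alpha^*|\le r_0$, $h$ is three times continuously differentiable in $\theta$, and its first three derivatives are bounded by $F$. With $p^\dagger(x)$ the supremum of $p(x;\alpha)$ over this ball,
$\int p^\dagger F^4\,\mathrm d\mu+\E_n[|t|^4]\le K_0$.
\item[(A3)] $(J_m,B_m,C_m)\to(J,B,C)$, and $J$ is non-singular.
\end{itemize}
We impose no moment condition on $p/n$, and the supports need not be nested.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Under (A1)--(A3), with probability tending to one, $L$ has exactly one stationary point $\aDV$ within distance $m^{-1/4}$ of $\alpha^*$. It is a local minimizer, and in exponential family problems it is the global minimizer. Moreover,
\[
\sqrt m(\aDV-\alpha^*)\stackrel{d}{\longrightarrow}
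\N\left(0,\;J^{-1}-\frac{e_1e_1^\top}{\varpi}-\frac{J^{-1}Be_1e_1^\top B^\top J^{-1}}{1-\varpi}\right).
\]
\end{theorem}

Outside exponential families, $\aDV$ will mean this local minimizer. Attaching an independent uniform variable to each draw removes all atoms and turns $L$ into the logistic loss. Then $\kappa=1$, $J=J_0$ and $Be_1=J_0e_1$, and Theorem~\ref{thm:normal} gives \eqref{eq:VNC}. Hence $V_{NC}$ remains the asymptotic variance of logistic NCE for sequences of problems, provided that the limit of $J_0$ is non-singular.

\subsection{Extension using known auxiliary moments}

For a function $f$, the weighted sum $m^{-1}\sum_{z\in D}b(z)f(z)$ estimates $\E_Q[f]$. Let $\hat J(\alpha)$, $\hat B(\alpha)$ and $\hat C(\alpha)$ be the resulting estimates of \eqref{eq:JBC}, with all functions evaluated at $\alpha$. For the same reason,
\[
G(\alpha)=\sum_{z\in D}b(z;\alpha)\{1-\rho(z;\alpha)\}t(z)-m_2\E_n[t]
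\]
is approximately centered at $\alpha^*$. We use it as a control variate.

\begin{definition}[Adjusted estimator]
With $\hat J,\hat B,\hat C$ evaluated at $\aDV$, define
\[
\hat\Gamma=\hat B(\hat C+m^{-1/4}\Id)^{-1},\qquad
\aAD=\aDV+\frac1m(\hat J+\hat\Gamma\hat B^\top)^{-1}\hat\Gamma\,G(\aDV).
\]
The estimator is set to zero when it is undefined.
\end{definition}

The ridge term is included because $C$ may be singular. Put
\begin{equation}\label{eq:V}
I=J+BC^+B^\top,\qquad V=I^{-1}-\frac{e_1e_1^\top}{\varpi}.
\end{equation}

\begin{theorem}[Asymptotic variance of $\aAD$]\label{thm:adj}
Assume (A1)--(A3). If $B_mC_m^+B_m^\top\to BC^+B^\top$, which holds in particular when $C$ is non-singular, then
\[
\sqrt m(\aAD-\alpha^*)\stackrel{d}{\longrightarrow}\N(0,V).
\]
In general, every subsequence has a further subsequence along which the limit is $\N(0,V')$ for some $V'\preceq V$.
\end{theorem}

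The proof also shows that Wald regions for $\theta$ based on the $\theta$-block of $(\hat J+\hat\Gamma\hat B^\top)^{-1}$ have at least their nominal coverage asymptotically.

\section{Estimators minimizing the asymptotic variance}

\subsection{Optimality over all sample-based estimators}

We now replace the class of estimating equations \eqref{eq:nce} by the class of all procedures with the same inputs.

\begin{definition}[Sample-based estimator]
An estimator is \emph{sample-based} if it is a measurable, possibly randomized, function of the two samples, the vector $\E_n[t]$, and the values $1_{\mathcal A}(z)$, $n(z)$, $t(z)$ and $h(z;\cdot)$ for $z\in D$.
\end{definition}

This class contains NCE with any divergence, Monte Carlo maximum likelihood, the estimators of Takenouchi and Kanamori (2017) and Uehara et al.\ (2020), and both of our estimators. It excludes methods that evaluate $h$ at further points, such as pseudolikelihood and exact summation. Some restriction is necessary, since otherwise the MLE is available.

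The \emph{profile} of a problem is the law $\Pi_m$ of $(\kappa,\rho,s,t)$ under $Q$. More generally, a profile is a law $\Pi$ on $[0,1]^2\times\mathbb R^d\times\mathbb R^{d_t}$ with finite second moments, under which the first coordinates of $s$ and $t$ are one and $\E_\Pi[\rho]=\varpi\in(0,1)$. Replacing $\E_Q$ by $\E_\Pi$ defines $J$, $B$, $C$, $I$, $V$, $\Phi$ and $J_0$ for any profile.

Fix a profile $\Pi$ with non-singular $J$. Suppose that $\E_\Pi[\Psi]<K$ for some $r,K>0$, where $\Psi=e^{r|s|}+|t|^4$. Let $m_1/m\to\varpi$. We denote by $\mathcal P_m(\delta)$ the set of exponential family problems with these sample sizes, on Borel subsets of $\mathbb R$, for which
\[
|\alpha^*|\le\delta,\qquad \mathcal W_2(\Pi_m,\Pi)\le\delta,\qquad \E_{\Pi_m}[\Psi]\le K .
\]
Here $\mathcal W_2$ is the quadratic Wasserstein distance. Centering $\alpha^*$ at zero and embedding $\mathcal X$ in $\mathbb R$ involve no loss of generality.

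\begin{theorem}[Minimax asymptotic variance]\label{thm:minimax}
Let $\ell:\mathbb R^d\to[0,\infty)$ be bounded, continuous and symmetric, with convex sublevel sets, and let $\zeta\sim\N(0,V)$. For every $\delta>0$,
\begin{equation}\label{eq:lower}
\liminf_{m\to\infty}\ \inf_{\hat\alpha}\ \sup_{\mathcal P_m(\delta)}
\E\,\ell\big(\sqrt m(\hat\alpha-\alpha^*)\big)\ \ge\ \E\,\ell(\zeta),
\end{equation}
where the infimum is over all sample-based estimators. This remains true if only finite spaces with counting measure are allowed. The estimator $\aAD$ attains the bound:
\begin{equation}\label{eq:upper}
\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \sup_{\mathcal P_m(\delta)}
\E\,\ell\big(\sqrt m(\aAD-\alpha^*)\big)\ =\ \E\,\ell(\zeta).
\end{equation}
\end{theorem}

The estimators in \eqref{eq:lower} may depend on $\Pi$ and $\delta$, whereas $\aAD$ does not. The lower bound also holds for any larger class of models, and Theorem~\ref{thm:adj} supplies the upper bound for smooth models outside exponential families. The neighborhoods impose no smoothness in $x$. Therefore \eqref{eq:lower} does not conflict with the efficiency of kernel methods for a fixed smooth density.

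\subsection{Comparison with the logistic and plug-in estimators}

Put $\Gamma=BC^+$ and $\xi=\rho s-\Gamma(1-\rho)t$. Every null vector of $C$ is a null vector of $B$, so $\Gamma C=B$. Expanding the products gives
\begin{equation}\label{eq:resid}
\E_\Pi[\kappa(1-\rho)t\xi^\top]=0,\qquad
\Phi-I=\E_\Pi[\kappa\rho s\xi^\top]=\E_\Pi[\kappa\xi\xi^\top].
\end{equation}
Thus the information lost relative to the MLE is the residual second moment in the regression of $\rho s$ on $(1-\rho)t$ with weight $\kappa$. Let $I_1$ and $V_1$ be the matrices \eqref{eq:V} computed with $\kappa$ replaced by one.

\begin{corollary}[Reduction of the asymptotic variance]\label{cor:compare}
Let $\Pi$ be a profile with non-singular $J_0$.
\begin{enumerate}
\item[(a)] $V_{ML}\preceq V\preceq V_1\preceq V_{NC}$, and $V_1=V_{NC}$ when $t=1$.
\item[(b)] Suppose that $\Pi$ is the profile of a problem in which the support of $n$ contains that of $p$ and $t$ contains the score of the auxiliary family. Then, for every $\phi$, the sandwich variance of the plug-in estimator is at least $V_1$.
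\item[(c)] If $\kappa<1$ almost surely, then the $\theta$-block of $V_{NC}-V$ is positive definite, and $V=V_1$ only if $V_1=V_{ML}$.
\item[(d)] If $\tau\ge\tau_0>0$ almost surely, then
$\displaystyle \Phi-I\preceq\frac{\tau_0}{e^{\tau_0}-1}(\Phi-I_1)$.
\end{enumerate}
\end{corollary}

The proof of (c) shows that $\aDV$ already improves strictly on logistic NCE for $\theta$. The gain grows quickly with the auxiliary sample size. At an atom, logistic NCE loses the fraction $\lambda/(\lambda+\nu)$ of the contribution to $\Phi$, while the corresponding fraction for $J$ is $\lambda/(e^{\lambda+\nu}-1)$.

\subsection{Special cases}

If $\kappa=1$ and $t=1$, then $V=V_{NC}$. This recovers Theorem 3 of UMK and the classical efficiency of logistic regression. At the other extreme, the variance of the MLE is attained whatever the auxiliary distribution is.

\begin{corollary}[Case of frequent repetitions]\label{cor:ML}
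Assume (A1)--(A3) and $\E_p[\kappa]\to0$. The last condition holds for every fixed model on a countable space. Then $\aDV$ and $\aAD$ are both asymptotically normal with variance $V_{ML}$.
\end{corollary}

We end with two examples, both with $t=1$. The models are chosen to be simple so that all quantities are explicit.

\begin{example}[A space that grows with the sample]\label{ex:two}
Let $\mathcal X$ consist of two groups of $k$ points, with $h=0$ on the first and $h=-\theta$ on the second. Take $\theta^*=\log2$, a uniform $n$, and $m_1=m_2=3k$. Then $\lambda\in\{1,2\}$ and $\nu=3/2$. The $\theta$-entries of $\Phi^{-1}$, $J_0^{-1}$ and $J^{-1}$ are $m/k$ times the sums over the two groups of
\[
\frac1\lambda,\qquad \frac1\lambda+\frac1\nu,\qquad
\frac{1}{\lambda\{1-\lambda/(e^{\lambda+\nu}-1)\}},
\]
respectively. Hence the asymptotic variance of logistic NCE for $\theta$ is $17/9\approx1.89$ times that of the MLE. For $\aDV$ and $\aAD$, the ratio is at most $1.09$.

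The Kullback--Leibler estimator of Uehara et al.\ (2020) minimizes $-\sum_i\log\lambda(x_i;\alpha)+\sum_z\lambda(z;\alpha)$, where $z$ ranges over the distinct data values. In each group, its fitted $\lambda$ is the number of data draws divided by the number of distinct data values. This ratio converges to $\lambda/(1-e^{-\lambda})$. The estimate of $\theta$ therefore converges to $\theta^*-\log(1+e^{-1})$.
\end{example}

\begin{example}[An auxiliary distribution with vanishing overlap]
Let $\mathcal X=\{0,1\}^k$, let the true coordinates be independent Bernoulli$(1/50)$ variables, and let $n$ be uniform. Consider the exponential family through the true distribution whose statistic is the standardized number of ones, and take $m_1=m_2=\lceil e^{0.15k}\rceil$.

By Chernoff's bound, a data point has at least $k/5$ ones with probability at most $e^{-0.29k}$. An auxiliary point has at most $k/5$ ones with probability at most $e^{-0.19k}$. With probability tending to one, the two samples are therefore separated, and the logistic loss has no minimizer.

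On the other hand, the entropy per coordinate is less than $0.1$, so $m_1p(x)\to\infty$ in probability under $p$. The standardized statistic has bounded exponential moments under $p$, which gives (A2). Also $(J_m,B_m,C_m)\to(\Id/2,0,1/2)$. By Corollary~\ref{cor:ML}, the minimizer of \eqref{eq:L}, computed from the same samples, is as efficient as the MLE.
\end{example}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alho, J. M. (1990). Logistic regression in capture-recapture models. \emph{Biometrics} 46, 623--635.

Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4, 384--414.

Braams, B. J. (2026). Estimating the missing mass, partition function or evidence for a case of sampling from a discrete set. arXiv:2603.13207.

Chehab, O., Gramfort, A. and Hyv\"arinen, A. (2023). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.

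Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. \emph{Ann. Statist.} 16, 1069--1112.

Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J. Mach. Learn. Res.} 13, 307--361.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. \emph{J. R. Statist. Soc. B} 65, 585--618.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

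Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.} 11, 1005--1041.

Pihlaja, M., Gutmann, M. and Hyv\"arinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. \emph{Proc. UAI}. arXiv:1203.3506.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. \emph{Biometrika} 85, 619--630.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Ryu, J. J., Shah, A. and Wornell, G. W. (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. \emph{Proc. ICML}. arXiv:2409.18209.

Sanathanan, L. (1972). Estimating the size of a multinomial population. \emph{Ann. Math. Statist.} 43, 142--152.

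S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.

Takenouchi, T. and Kanamori, T. (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. \emph{J. Mach. Learn. Res.} 18.

Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. \emph{J. Amer. Statist. Assoc.} 99, 1027--1036.

Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. \emph{Proc. AISTATS}. arXiv:1901.07710.

Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.

van der Heijden, P. G. M., Bustami, R., Cruyff, M., Engbersen, G. and van Houwelingen, H. C. (2003). Point and interval estimation of the population size using the truncated Poisson regression model. \emph{Statist. Model.} 3, 305--322.

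van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yuan, M., Li, P. and Wu, C. (2021). Semiparametric empirical likelihood inference with estimating equations under density ratio models. arXiv:2102.13232.
\par}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary results}

\subsection{Elementary identities}

For $\tau\ge0$ we have $b=\kappa+\tau$, $\kappa=be^{-\tau}\le1$, and
\begin{equation}\label{eq:elem}
b\kappa\le1,\qquad \kappa\tau\le2(1-\kappa),\qquad
\min(1,\tau)\le3(1-\kappa),\qquad b^2e^{-\tau/2}\le4 .
\end{equation}
The first inequality is $\tau/2\le\sinh(\tau/2)$. The second is $e^\tau\ge1+\tau+\tau^2/2$. It gives $1-\kappa\ge\tau/(\tau+2)$, and hence the third. The last follows from $b\le1+\tau$.

Put $a=b\rho$, $q=\kappa\rho$, $\bar a=b(1-\rho)$ and $\bar q=\kappa(1-\rho)$. At a fixed $x$, regard these as functions of $\log\lambda$, and denote derivatives by primes. The derivative of $\log\{(\lambda+\nu)/\kappa\}$ is $a$. Both on and off $\mathcal A$,
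\begin{equation}\label{eq:deriv}
a'=a(1-q),\qquad q'=q(1-a),\qquad \bar a'=\bar q'=-a\bar q .
\end{equation}
Since $aq$, $a\bar q$ and $\bar a\bar q$ are at most $b\kappa\le1$, it follows that
\begin{equation}\label{eq:dom}
0\le a'\le a,\qquad |a''|,\ |\bar a'|,\ |\bar a''|,\ |(\bar a\bar q)'|\ \le\ 2a .
\end{equation}
Using $a=q+\rho\tau$, we get $a''=a'(1-2q)+aq\rho\tau$. By \eqref{eq:elem}, $q\rho\tau\le\kappa\tau\le2(1-q)$. Therefore
\begin{equation}\label{eq:sc}
|a''|\le3a'.
\end{equation}
The negative gradient of $L$ is
\[
U(\alpha)=\sum_{i=1}^{m_1}s(x_i;\alpha)-\sum_{z\in D}a(z;\alpha)s(z;\alpha).
\]

\subsection{Sums over distinct values}

We use the Efron--Stein inequality in the following form. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th of them, then $\var[f]\le\sum_i\E[(f-f_i)^2]$.

Let $u_l(x)$ be the probability that $x$ is missed by $l_1$ data draws and $l_2$ auxiliary draws. It is one off $\mathcal A$, and it is $(1-p)^{l_1}(1-n)^{l_2}$ on $\mathcal A$. If $l_i\ge m_i/2$ for $i=1,2$, then $u_l\le e^{-\tau/2}$. The inequalities $1-p^2\le(1-p)e^p\le1$ give, on $\mathcal A$,
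\begin{equation}\label{eq:miss}
0\le e^{-l_1p-l_2n}-u_l\le e^{-l_1p-l_2n}(l_1p^2+l_2n^2).
\end{equation}

\begin{lemma}\label{lem:HT}
Let $m_1,m_2\ge2$ and $H(f)=\sum_{z\in D}b(z)f(z)$. There is a function $\chi$ with $0\le\chi\le\kappa\tau(p+n)\le p+n$ such that
\[
\E[H(f)]=m\E_Q[f]+\sum_{x\in\mathcal A}\chi(x)f(x),\qquad
\var[H(f)]\le4m\E_Q[f^2].
\]
In particular, $\E[H(f)]\le2m\E_Q[f]$ for $f\ge0$. Under (A1), $H(f)=m\E_Q[f]+O_p(\sqrt m)$ whenever $\E_Q[f^2]$ is bounded.
\end{lemma}

\begin{proof}
Off $\mathcal A$ there are almost surely no ties and $b=1$, so this part of the sum is unbiased. An atom contributes $bf(1-u_{(m_1,m_2)})$ to the mean, and $b(1-e^{-\tau})=\tau$. Thus $\chi=b(e^{-\tau}-u_{(m_1,m_2)})$, which is bounded as stated by \eqref{eq:miss}.

Removing a draw $z$ changes $H(f)$ by $b(z)f(z)$ if $z$ is missed by all other draws, and by zero otherwise. Hence $\var[H(f)]\le m\E_Q[b^2f^2e^{-\tau/2}]\le4m\E_Q[f^2]$.
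\end{proof}

The next proof passes from Poisson to fixed sample sizes by the increment method used by Penrose and Yukich (2001).

\begin{lemma}\label{lem:clt}
Assume (A1) and (A2). Let $\Gamma_m$ be deterministic $d\times d_t$ matrices with $|\Gamma_m|=O(m^{1/8})$. Suppose that
\[
\Sigma_m=J_m+\Gamma_mC_m\Gamma_m^\top,\quad
f_{1m}=(J_m+\Gamma_mB_m^\top)e_1,\quad
f_{2m}=(\Gamma_mC_m-B_m)e_1
\]
converge to $\Sigma$, $f_1$ and $f_2$. Then $W=U(\alpha^*)+\Gamma_mG(\alpha^*)$ satisfies
\[
\frac{W}{\sqrt m}\stackrel{d}{\longrightarrow}
\N\left(0,\ \Sigma-\frac{f_1f_1^\top}{\varpi}-\frac{f_2f_2^\top}{1-\varpi}\right).
\]
\end{lemma}

\begin{proof}
In this proof $\xi=\rho s-\Gamma_m(1-\rho)t$. By (A2), $\E_Q[|\xi|^j]=O(m^{j/8})$ for $j\le3$. Extend both samples to infinite i.i.d.\ sequences. For $l=(l_1,l_2)$, let $D_l$ be the set of values among the first $l_1$ data draws and the first $l_2$ auxiliary draws. Keeping the functions $b$ and $\xi$ fixed, put
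\[
W_l=\sum_{i\le l_1}s(x_i)-\sum_{z\in D_l}b(z)\xi(z)-m_2\Gamma_m\E_n[t].
\]
Then $W=W_{(m_1,m_2)}$. Let $\tilde W=W_{(M_1,M_2)}$, where $M_1$ and $M_2$ are Poisson with means $m_1$ and $m_2$, independent of each other and of the draws.

\emph{Step 1: Poisson sample sizes.} The variable $\tilde W$ is a sum of independent centered terms. An atom with counts $(X,Y)$ contributes
\[
s(X-\lambda)-b\xi\,(1\{X+Y\ge1\}-\pi),\qquad \pi=1-e^{-\tau}.
\]
The complement of $\mathcal A$ contributes the compensated Poisson integrals of $s-\xi$ over the data and of $-\xi$ over the auxiliary sample. At an atom, $b^2\pi(1-\pi)=\tau\kappa$ and $b\,\mathrm{cov}[X,1\{X+Y\ge1\}]=\tau\kappa\rho$. Therefore
\[
\var[\tilde W]=m\E_Q[\rho ss^\top-\kappa\rho(s\xi^\top+\xi s^\top)+\kappa\xi\xi^\top]=m\Sigma_m .
\]

For the atoms with $\tau>\sqrt m$, the indicator terms have total second moment $m\E_Q[\kappa|\xi|^21\{\tau>\sqrt m\}]\to0$, so we drop them. The remaining terms of these atoms, together with the non-atomic part, form a compensated Poisson integral. The integral of the cubed norm of its integrand against the intensity is $O(m^{11/8})$. After division by $\sqrt m$, its log characteristic function thus differs by $o(1)$ from that of a normal law with the same variance.

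For the atoms with $\tau\le\sqrt m$, we have
\[
\E|X-\lambda|^3\le\lambda(1+3\lambda)^{1/2}\le2m^{1/4}\lambda,\qquad
b^3\pi(1-\pi)=\tau b\kappa\le\tau .
\]
The third absolute moments of their contributions sum to $O(m^{5/4}+m^{11/8})=o(m^{3/2})$, so Lyapunov's condition holds. Combining the two parts gives $\tilde W/\sqrt m\to\N(0,\Sigma)$.

\emph{Step 2: increments.} Let $f$ be a coordinate of $\xi$, and let $\|f\|^2=\E_Q[f^2]$. Let $l$ and $l'=l+(j,0)$, with $j\ge0$, lie within a fixed multiple of $\sqrt m$ of $(m_1,m_2)$. The bounds below are uniform over such pairs. Put $\Delta=\sum_{z\in D_{l'}\setminus D_l}b(z)f(z)$.

Removing one of the $j$ new draws changes $\Delta$ only if its value is missed by the old draws. Removing an old draw changes $\Delta$ only if its value is hit by a new draw and missed by the other old draws. Given the value, these events have probabilities at most $e^{-\tau/2}$ and $(j\tau/m_1)e^{-\tau/2}$. In either case the change has size $b|f|$. Since $(1+\tau)b^2e^{-\tau/2}$ is bounded, the Efron--Stein inequality gives $\var[\Delta]=O(j\|f\|^2)$.

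Adding the new draws one at a time gives $\E[\Delta]=\sum_{i=0}^{j-1}\E_p[bfu_{l+(i,0)}]$. By \eqref{eq:miss} and the mean value theorem,
\[
|u_{l+(i,0)}-e^{-\tau}|=O\big(m^{-1/2}(\tau+\tau^2)e^{-\tau/2}\big).
\]
Hence $\E[\Delta]=j\E_p[\kappa f]+O(\|f\|)$. It follows that $\Delta=j\E_p[\kappa f]+O(m^{3/8})$ in $L^2$. The same argument applies to additional auxiliary draws, with $\E_n$ in place of $\E_p$. The sum of $s$ over $j$ new data draws is $j\E_p[s]+O(m^{1/4})$ in $L^2$.

\emph{Step 3: fixed sample sizes.} Direct calculation gives $\E_p[s-\kappa\xi]=(m/m_1)f_{1m}$ and $\E_n[-\kappa\xi]=(m/m_2)f_{2m}$. Conditioning on $(M_1,M_2)$ and applying Step 2 to each sample, we obtain
\[
\tilde W=W+\sum_{i=1}^2(M_i-m_i)\frac m{m_i}f_{im}+o_p(\sqrt m).
\]
The sum is independent of $W$. Divided by $\sqrt m$, it converges to a centered normal law with variance $f_1f_1^\top/\varpi+f_2f_2^\top/(1-\varpi)$. Dividing the characteristic functions proves the lemma.
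\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:cons}}

We use the localization argument of Bach (2010). Since $s$ does not depend on $\alpha$, the Hessian of $L$ is $\sum_{z\in D}a'ss^\top\succeq0$. Hence $L$ is convex. Put $\tilde s=(mJ_m)^{-1/2}s$ and $\tilde U=(mJ_m)^{-1/2}U(\alpha^*)$. For a unit vector $\gamma$, the function $f=\gamma^\top\tilde s$ satisfies $m_1\E_p[(1-q)f^2]=1$.

First we bound the mean of $\tilde U$. By Lemma~\ref{lem:HT} and $\kappa^2\lambda\le2(1-q)$ on $\mathcal A$,
\[
|\E[\gamma^\top\tilde U]|\le\sum_{\mathcal A}\kappa\lambda|f|(p+n)
\le2\Big(\sum_{\mathcal A}\kappa^2\lambda^2f^2\Big)^{1/2}\le\sqrt8 .
\]

Next we bound its variance. Removing a data draw changes $\gamma^\top\tilde U$ by $f$ if its value is hit by another draw, and by $(1-a)f$ otherwise. Since $1-a=(1-q)-\rho\tau$, the conditional mean square of the change is at most
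\[
f^2\big[\min(1,\tau)+(1-q)^2+\tau^2e^{-\tau/2}\big]\le13(1-q)f^2 .
\]
Here we used \eqref{eq:elem} and $\tau^2e^{-\tau/2}\le3\min(1,\tau)$. The data draws thus contribute at most $13$ to the Efron--Stein sum. The auxiliary draws contribute at most $m\E_Q[(1-\rho)\rho^2b^2e^{-\tau/2}f^2]\le4$, because $1-\rho\le1-q$. Hence $\E|\tilde U|^2\le17d+8\le25d$. With probability at least $1-\delta/2$, we have $|\tilde U|\le\sqrt{50d/\delta}$.

The standardized Hessian at $\alpha^*$ is $\sum_{z\in D}b\rho(1-q)\tilde s\tilde s^\top$. By Lemma~\ref{lem:HT}, its mean is at least $\Id$, and the variances of its entries sum to at most $4R^2d$. It is therefore at least $\Id/2$, except with probability $16R^2d\le\delta/2$.

Suppose that both events occur. Let $\varrho=80\sqrt{d/\delta}$, and consider the ellipsoid $|(mJ_m)^{1/2}(\alpha-\alpha^*)|\le\varrho$. On it, $\log\lambda$ changes by at most $R\varrho\le1/3$. By \eqref{eq:sc}, the standardized Hessian is at least $\Id/(2e)$ there. On the boundary,
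\[
L(\alpha)-L(\alpha^*)\ge-\varrho\sqrt{50d/\delta}+\varrho^2/(4e)>0 .
\]
By convexity, $L$ has a unique minimizer, and it lies in the ellipsoid. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

Since $0\le a'\le a$, we have $a(x;\alpha)\le a(x)p^\dagger(x)/p(x)$ on the ball in (A2). Points with $p(x)=0$ contribute nothing to any derivative. By \eqref{eq:deriv} and \eqref{eq:dom}, the second derivatives of $U$ and $G$, and the first derivatives of $m\hat J$, $m\hat B$ and $m\hat C$, are bounded on the ball by a constant times
\[
\sum_{i=1}^{m_1}F(x_i)^3+\sum_{z\in D,\ p(z)>0}a(z)\frac{p^\dagger(z)}{p(z)}F(z)^3 .
\]
By Lemma~\ref{lem:HT}, this has mean at most $3m_1\int p^\dagger F^3\,\mathrm d\mu=O(m)$.

At $\alpha^*$, Lemma~\ref{lem:HT} and (A2) show that $U$ and $G$ are $O_p(\sqrt m)$, and that $(\hat J,\hat B,\hat C)=(J_m,B_m,C_m)+O_p(m^{-1/2})$. Also
\[
\nabla_{\alpha^\top}G=-m\hat B^\top,\qquad
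\nabla_{\alpha^\top}U=-m\hat J+\Big\{\sum_i\nabla_{\alpha^\top}s(x_i)-\sum_{z\in D}a(z)\nabla_{\alpha^\top}s(z)\Big\},
\]
and the term in braces is $O_p(\sqrt m)$ by the same lemma. Write $\Delta=\alpha-\alpha^*$. Uniformly on the ball, we conclude that
\begin{equation}\label{eq:expand}
\begin{aligned}
U(\alpha)&=U(\alpha^*)-mJ_m\Delta+O_p(\sqrt m|\Delta|+m|\Delta|^2),\\
G(\alpha)&=G(\alpha^*)-mB_m^\top\Delta+O_p(\sqrt m|\Delta|+m|\Delta|^2),\\
(m^{-1}\nabla^2L,\hat J,\hat B,\hat C)(\alpha)&=(J_m,J_m,B_m,C_m)+O_p(m^{-1/2}+|\Delta|).
\end{aligned}
\end{equation}

With probability tending to one, $L$ is thus strictly convex on $|\Delta|\le m^{-1/4}$, and it is larger on the boundary than at the center. This gives the existence and uniqueness of $\aDV$, and
\[
\aDV-\alpha^*=J_m^{-1}U(\alpha^*)/m+O_p(1/m).
\]
Lemma~\ref{lem:clt} with $\Gamma_m=0$ gives the limit distribution. In exponential family problems, convexity makes the minimizer global. \qed

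\subsection{Proof of Theorem \ref{thm:adj}}

Put $\epsilon=m^{-1/4}$, $\Gamma_m=B_m(C_m+\epsilon\Id)^{-1}$ and $I_m=J_m+\Gamma_mB_m^\top$. For every vector $w$,
\begin{equation}\label{eq:var}
w^\top\Gamma_mB_m^\top w=\max_\gamma\{2w^\top B_m\gamma-\gamma^\top C_m\gamma-\epsilon|\gamma|^2\},
\end{equation}
and the maximizer is $\Gamma_m^\top w$. Without the last term, the maximum is $w^\top B_mC_m^+B_m^\top w$. Hence
\begin{equation}\label{eq:sandwich}
\Gamma_mB_m^\top+\epsilon\Gamma_m\Gamma_m^\top\preceq B_mC_m^+B_m^\top\preceq\E_Q[\kappa\rho^2ss^\top],
\end{equation}
where the second step is the Cauchy--Schwarz inequality. Thus $I_m$ and $\epsilon\Gamma_m\Gamma_m^\top$ are bounded, and $|\Gamma_m|=O(m^{1/8})$. By \eqref{eq:expand},
\[
\hat\Gamma-\Gamma_m=\{\hat B-B_m-\Gamma_m(\hat C-C_m)\}(\hat C+\epsilon\Id)^{-1}=O_p(m^{-1/8}),
\]
and so $\hat J+\hat\Gamma\hat B^\top=I_m+o_p(1)$. Since $U(\aDV)=0$ and $G(\aDV)=O_p(\sqrt m)$, \eqref{eq:expand} also gives
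\begin{align*}
\hat\Gamma G(\aDV)&=U(\aDV)+\Gamma_mG(\aDV)+o_p(\sqrt m)\\
&=W-mI_m(\aDV-\alpha^*)+o_p(\sqrt m),
\end{align*}
with $W$ as in Lemma~\ref{lem:clt}. Because $I_m\succeq J_m$, we obtain
\[
\sqrt m(\aAD-\alpha^*)=I_m^{-1}W/\sqrt m+o_p(1).
\]

In Lemma~\ref{lem:clt} we have $\Sigma_m=I_m-\epsilon\Gamma_m\Gamma_m^\top$, $f_{1m}=I_me_1$, and $f_{2m}=-\epsilon\Gamma_me_1\to0$. Pass to a subsequence along which $I_m\to I'$ and $\epsilon\Gamma_m\Gamma_m^\top\to S\succeq0$. The limit is normal with variance
\[
V'=I'^{-1}-I'^{-1}SI'^{-1}-e_1e_1^\top/\varpi .
\]
Fixing $\gamma$ in \eqref{eq:var}, taking the limit and then maximizing over $\gamma$ shows that $I'\succeq I$. Hence $V'\preceq V$. If $B_mC_m^+B_m^\top\to BC^+B^\top$, then \eqref{eq:sandwich} gives $I'+S\preceq I$. In that case $I'=I$, $S=0$ and $V'=V$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

By Anderson's lemma, the expectation of $\ell$ under a centered normal law is non-decreasing in the variance matrix. It is also continuous in that matrix.

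\emph{Upper bound.} Take any $\delta_i\to0$, any $m^{(i)}\to\infty$, and any problems in $\mathcal P_{m^{(i)}}(\delta_i)$. Condition (A2) holds with $r_0=r/2$ and $F=|s|+|t|$ provided that $\E_Q[e^{r_0|s|}(|s|+|t|)^4]$ is bounded. The class $\mathcal P_m(\delta)$ guarantees slightly less than this, but the preceding proofs use (A2) only through bounds on
\[
\E_p[F^4],\qquad \E_n[|t|^4],\qquad \int p^\dagger F^3\,\mathrm d\mu .
\]
The first two are bounded because $\E_Q[\Psi]\le K$. For the third, take $r_0=r/4$. Then $p^\dagger\le pe^{r|s|/4}$, and H\"older's inequality bounds the integral by $\E_p[e^{r|s|}]^{1/4}\E_p[F^4]^{3/4}$. Convergence in $\mathcal W_2$ gives (A3). The conclusion of Theorem~\ref{thm:adj} therefore holds, and the upper limit of the risks of $\aAD$ is at most $\E\,\ell(\zeta)$. This proves the inequality ``$\le$'' in \eqref{eq:upper}. The reverse inequality follows from \eqref{eq:lower}, which we prove next.

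The alternatives in the lower bound change the number of points of each kind, while every point keeps base measure one.

\emph{Step 1: reduction to finitely many types.} We may assume that $C$ is non-singular. To see this, let $\Pi_0$ be a profile with $\kappa=1$, $s=e_1$, $\rho$ Bernoulli$(\varpi)$, and $t$ bounded, independent of $\rho$, with non-singular second moment. Its matrices are $J=0$, $B=0$ and a positive definite $C_0$. For small $\eta>0$, the profile $(1-\eta)\Pi+\eta\Pi_0$ is close to $\Pi$ and has $\Psi$-moment less than $K$. Its matrices are $(1-\eta)J$, $(1-\eta)B$ and $(1-\eta)C+\eta C_0$. Its information is at most $(1-\eta)I$, so its variance is at least $V$.

When $J$ and $C$ are non-singular, $V$ is continuous at $\Pi$ in $\mathcal W_2$. By truncation and rounding, approximate $\Pi$ by a law with masses $w_j>0$ at finitely many points $(\kappa_j,\rho_j,s_j,t_j)$. Choose them so that $\kappa_j=\tau_j/(e^{\tau_j}-1)$ and so that $\tau_j>0$, $\rho_j\in(0,1)$ and $t_j$ are rational. Put
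\[
\lambda_j=\rho_j\tau_j,\qquad \nu_j=(1-\rho_j)\tau_j,\qquad k_j=w_j/\tau_j .
\]
Multiply all $\lambda_j$ by one constant and all $\nu_j$ by another, so that $\sum_jk_j\lambda_j=\varpi$ and $\sum_jk_j\nu_j=1-\varpi$. Then recompute $\tau_j$, $\rho_j$, $\kappa_j$ and $w_j=k_j\tau_j$. Both constants tend to one as the approximation improves.

We obtain finitely supported profiles that are arbitrarily close to $\Pi$, have $\Psi$-moment less than $K$, and have vectors $\nu_jt_j$ that are rational up to a common factor. It suffices to prove the bound for each such profile, which we again call $\Pi$.

\emph{Step 2: least favorable directions.} Let $\xi$ be as in \eqref{eq:resid}. For $g\in\mathbb R^d$, put
\[
\gamma=I^{-1}g,\qquad u=Vg=\gamma-g_1e_1/\varpi,\qquad v=-\kappa\,\xi^\top\gamma .
\]
We write $v_j$ for the value of $v$ at type $j$. We claim that
\begin{align}
\E_\Pi[(1-\rho)tv]&=0,\label{eq:c1}\\
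\E_\Pi[\rho(v+s^\top u)]&=0,\label{eq:c2}\\
u^\top Ju+\E_\Pi[(v+qs^\top u)^2/\kappa]&=g^\top Vg.\label{eq:c3}
\end{align}
The first identity follows from \eqref{eq:resid}. The left side of the second is $-e_1^\top(\Phi-I)\gamma+e_1^\top\Phi\gamma-g_1=0$, because $\Phi_{11}=\varpi$. The left side of the third is
\begin{align*}
u^\top\Phi u-2u^\top(\Phi-I)\gamma+\gamma^\top(\Phi-I)\gamma
&=u^\top Iu+(\gamma-u)^\top(\Phi-I)(\gamma-u)\\
&=\Big(g^\top I^{-1}g-\frac{2g_1^2}{\varpi}+\frac{g_1^2I_{11}}{\varpi^2}\Big)+\frac{g_1^2(\varpi-I_{11})}{\varpi^2},
\end{align*}
which equals $g^\top Vg$.

\emph{Step 3: the problems.} The subspace $\{z:\sum_jz_j\nu_jt_j=0\}$ has a basis of integer vectors. By \eqref{eq:c1} it contains $(k_jv_j)_j$. Hence it contains an integer vector $z(g)$ with $z_j(g)=\sqrt m\,k_jv_j+O(1)$. We take $z(0)=0$.

The problem indexed by $g$ has counting measure and $K_j(g)=\lfloor mk_j\rfloor+z_j(g)$ points of type $j$. At such a point, set
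\[
t=t_j,\qquad n=\frac{\nu_j}{\sum_iK_i(0)\nu_i},\qquad
p(\cdot\,;\alpha)=\frac{\lambda_j\exp(s_j^\top\alpha)}{\sum_iK_i(0)\lambda_i}.
\]
These expressions do not depend on $g$. By the choice of $z(g)$, the density $n$ sums to one exactly, and $\E_n[t]$ does not depend on $g$.

Let $\theta^*(g)$ consist of the last $d-1$ coordinates of $u/\sqrt m$, and determine $c^*(g)$ by normalization. By \eqref{eq:c2}, the total mass of $p(\cdot\,;u/\sqrt m)$ is $1+O(1/m)$. Therefore
\begin{equation}\label{eq:param}
\alpha^*(g)=Vg/\sqrt m+O(1/m).
\end{equation}
For fixed $g$, the profiles of these problems converge to $\Pi$ and have uniformly bounded support. For large $m$, the problems thus belong to $\mathcal P_m(\delta)$, however their points are labelled.

\emph{Step 4: a more informative experiment.} Draw independent Poisson numbers of data and auxiliary points, with means $(1+m^{-1/3})m_1$ and $(1+m^{-1/3})m_2$. For each type $j$ and each pair $(X,Y)\ne(0,0)$, record how many points of that type have these counts. Call this table $T$, and its law $P_{m,g}$.

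Label the points by a uniformly random injection into $\{1,\dots,m^2\}$. Given $T$, the sampled points have uniformly random distinct labels, and each sample is in uniformly random order. This conditional law does not depend on $g$. With probability tending to one, the two samples have at least $m_1$ and $m_2$ elements, and we can apply a sample-based estimator to the first $m_1$ and $m_2$ of them. By Step 3, all of its inputs can be generated from $T$ without knowing $g$.

Hence every sample-based estimator gives a randomized estimator based on $T$. Since $\ell$ is bounded, the risk of the latter under $P_{m,g}$ is at most the maximal risk of the former over $\mathcal P_m(\delta)$, plus $o(1)$.

\emph{Step 5: local asymptotic normality.} Under $P_{m,g}$, the two counts at a point of type $j$ are independent Poisson variables with means $\lambda_{jm}\exp(s_j^\top\alpha^*(g))$ and $\nu_{jm}$. Here $\lambda_{jm}\to\lambda_j$ and $\nu_{jm}\to\nu_j$ do not depend on $g$. Let $D_j$ be the number of sampled points of type $j$, and let $\pi_j=1-e^{-\tau_j}$. The likelihood is the product of the binomial probabilities of the $D_j$ and the conditional probabilities of the counts at the sampled points.

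The variable $D_j$ has $K_j(g)$ trials and variance $mk_j\pi_j(1-\pi_j)(1+o(1))$. Its mean under $g$ exceeds its mean under $0$ by
\[
\sqrt m\,k_j\pi_j(v_j+q_js_j^\top u)+o(\sqrt m).
\]
Let $Z_j$ be $D_j$ standardized under $P_{m,0}$. By the de Moivre--Laplace local limit theorem, the binomial log likelihood ratio is $\omega_jZ_j-\omega_j^2/2+o_p(1)$, where
\[
\omega_j=(w_j/\kappa_j)^{1/2}(v_j+q_js_j^\top u).
\]
Here we used $k_j\pi_j/(1-\pi_j)=w_j/\kappa_j$.

Given the $D_j$, the counts at the sampled points are independent, with probabilities of the form $\lambda^X\nu^Y/\{X!\,Y!\,(e^{\lambda+\nu}-1)\}$. This is an exponential family in $\log\lambda$, in which $X$ has mean $a$ and variance $a'$. Moreover, $D_ja_j'/m\to w_j\rho_j(1-q_j)$ in probability. By Taylor expansion, the conditional log likelihood ratio for type $j$ is $\tilde\omega_j\tilde Z_j-\tilde\omega_j^2/2+o_p(1)$. Here $\tilde Z_j$ is the conditionally standardized sum of the $X$, and
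\[
\tilde\omega_j=\{w_j\rho_j(1-q_j)\}^{1/2}s_j^\top u .
\]
By the central limit theorem, applied conditionally on the $D_j$, all the $Z_j$ and $\tilde Z_j$ converge jointly to independent standard normal variables. The coefficients $\omega_j$ and $\tilde\omega_j$ are linear in $g$, and their squares sum to $g^\top Vg$ by \eqref{eq:c3}. Thus, under $P_{m,0}$,
\begin{equation}\label{eq:lan}
\log\frac{\mathrm dP_{m,g}}{\mathrm dP_{m,0}}=g^\top\Delta_m-\tfrac12g^\top Vg+o_p(1),\qquad
\Delta_m\stackrel{d}{\longrightarrow}\N(0,V).
\end{equation}

\emph{Step 6: conclusion.} Restrict $g$ to the range of $V$, with inner product $g^\top Vg'$. We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For experiments satisfying \eqref{eq:lan} and parameters satisfying \eqref{eq:param}, it states that every sequence of possibly randomized estimators obeys
\[
\sup_{\mathcal G\ \mathrm{finite}}\ \liminf_{m\to\infty}\ \max_{g\in\mathcal G}\
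\E_{m,g}\,\ell\big(\sqrt m(\hat\alpha-\alpha^*(g))\big)\ \ge\ \int\ell\,\mathrm d\N(0,VV^+V).
\]
Since $VV^+V=V$, Step 4 gives \eqref{eq:lower}. \qed

\begin{remark}
If $\kappa=1$ almost surely under $\Pi$, then \eqref{eq:lower} also holds for problems with Lebesgue measure. Replace each labelled point $i$ by the interval $[i,i+1)$. The new samples are generated from the old ones by adding uniform variables, and the profile changes only in that each $\kappa_j$ becomes one.
\end{remark}

\subsection{Proof of Corollary \ref{cor:compare}}

By \eqref{eq:resid}, $\Phi-I$ is the minimum of $\E_\Pi[\kappa\xi\xi^\top]$, in the order $\preceq$, over all $\xi$ of the form $\rho s-\Gamma(1-\rho)t$. Let $\xi_1$ be the minimizing residual for the weight one. Then
\begin{equation}\label{eq:cmp}
0\preceq\Phi-I\preceq\E_\Pi[\kappa\xi_1\xi_1^\top]\preceq\E_\Pi[\xi_1\xi_1^\top]=\Phi-I_1 .
\end{equation}
This proves (d) and $V_{ML}\preceq V\preceq V_1$.

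Replacing $t$ by its first coordinate can only increase the minimum. For $t=1$ and $\kappa=1$, we have $B=J_0e_1$ and $C+e_1^\top J_0e_1=1-\varpi$. The Sherman--Morrison formula then gives $I_1^{-1}=J_0^{-1}-e_1e_1^\top/(1-\varpi)$. This completes (a).

For (c), the matrix $J-J_0=\E_\Pi[(1-\kappa)\rho^2ss^\top]$ is positive definite, because $\kappa<1$ and $J_0$ is non-singular. Hence $I^{-1}\preceq J^{-1}\prec J_0^{-1}$, which gives the first claim. If $I=I_1$, then \eqref{eq:cmp} forces $\xi_1=0$, and so $I_1=\Phi$.

For (b), multiply $\phi$ by a constant matrix so that $\E_Q[\rho\phi s^\top]=\Id$. The sandwich variance of the plug-in estimator is the variance $\var[S]/m$ of its linearization, where, for some matrix $M$,
\[
S=\sum_i\phi(x_i)+\sum_i\Big(Mt-\frac{\rho}{1-\rho}\phi\Big)(y_i).
\]
Let $W=\sum_i(s-\xi_1)(x_i)-\sum_i\xi_1(y_i)$. By \eqref{eq:resid} with weight one, we have $\E_n[t\xi_1^\top]=0$, $\E_n[\xi_1]=0$ and $\E_Q[\rho(s-\xi_1)]=I_1e_1$. Also $\E_Q[\rho\phi]=e_1$. Therefore
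\begin{align*}
\var[W]/m&=I_1-I_1e_1e_1^\top I_1/\varpi=I_1V_1I_1,\\
\mathrm{cov}[S,W]/m&=\E_Q[\rho\phi(s-\xi_1)^\top]-e_1e_1^\top I_1/\varpi+\E_Q[\rho\phi\xi_1^\top]=V_1I_1 .
\end{align*}
It follows that $\var[S]/m-V_1=\var[S-I_1^{-1}W]/m\succeq0$. \qed

\subsection{Proof of Corollary \ref{cor:ML}}

By (A2) and the Cauchy--Schwarz inequality, $\E_p[\kappa]\to0$ implies that $\E_Q[\kappa\rho^2ss^\top]\to0$ and $B_m\to0$. Hence $J=\lim\E_Q[\rho ss^\top]$ and $B=0$. By \eqref{eq:sandwich}, $B_mC_m^+B_m^\top\to0$. Theorems \ref{thm:normal} and \ref{thm:adj} now give the variance $V_{ML}$. For a fixed model on a countable space, $\tau(x)\ge m_1p(x)\to\infty$ wherever $p(x)>0$. Thus $\E_p[\kappa]\to0$ by dominated convergence. \qed

\end{document}
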